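# The Price of Exploring Only When Greedy Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Greedy-First algorithm of Bastani, Bayati and Khosravi acts greedily in a linear contextual bandit and explores only after it sees evidence of failure. If the greedy algorithm fails with probability $f$, then a policy with sublinear regret must explore with probability at least $f$. We determine the cost of coming within $\delta$ of this limit. For two arms under covariate diversity, additive regret $O(\log(1/\delta))$ is known to suffice. We show that for a model with an intercept and $d-1\ge2$ covariates on a polytope, the cost is $\delta^{-(d-2)+o(1)}$. This holds for any number of arms and for almost every instance in which each arm is optimal somewhere. The lower bound applies to all policies, even those that know the instance. A new switching test attains it, given a warm start whose length depends only on $d$. Greedy-First does not attain it: under every choice of inputs it pays at least $\delta^{-(d-1)+o(1)}$. We also show that the sample paths on which the greedy algorithm *succeeds* contribute $T^{1-1/(d-1)+o(1)}$ to its expected regret.

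## 1. Introduction

A physician who personalizes treatments may be unwilling to give any patient a treatment that the current data rank second. Contextual bandit algorithms routinely ask for such decisions. Bastani, Bayati and Khosravi (2021), henceforth BBK, showed that they can often be avoided. With two arms and contexts that satisfy *covariate diversity*, the greedy algorithm has logarithmic regret. Without this condition, it can still succeed with substantial probability. Their Greedy-First algorithm therefore begins greedily, monitors the smallest eigenvalue of each arm's design matrix, and switches to an exploring algorithm if one of these eigenvalues grows too slowly.

The ideal behind this design is to explore only on those sample paths where the greedy algorithm would fail. Let $f$ be the probability of these paths, and consider policies that explore with probability at most $f+\delta$. For two arms under covariate diversity, $f=0$, and Theorem 3 of BBK reaches any $\delta>0$ at an additive cost of $O(\log(1/\delta))$. A switching rule is most needed, however, when covariate diversity fails, as it does whenever the model has an intercept. For that case, Theorems 2 and 4 of BBK give lower bounds on the probabilities that the greedy algorithm succeeds and that Greedy-First never switches. They leave open how close the true probabilities can be brought, and at what cost.

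We show that the cost is polynomial in $1/\delta$, with an exponent that grows with the dimension. The reason is that the greedy algorithm can *almost* drop an arm. With probability of order $\varepsilon$, an arm's estimate leads only near one corner of the context space, and only by a margin of order $\varepsilon$. The arm is then ignored for about $\varepsilon^{-(d-1)}$ rounds, after which a single observation can repair its estimate. A policy can afford to interrupt only a $\delta$-fraction of successful paths. It must sit through the remaining waits, which suggests a cost of
$$\int_\delta^1\varepsilon^{-(d-1)}\,\mathrm d\varepsilon\asymp\delta^{-(d-2)}.$$
We prove that this exponent is correct. The upper bound is the harder direction, because we must show that adaptively collected data cannot make small margins much more likely than this calculation assumes.

### 1.1. Related Literature

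We use the linear contextual bandit with i.i.d. contexts and arm-specific parameters, for which the OLS Bandit has logarithmic regret (Goldenshluger and Zeevi 2013, Bastani and Bayati 2020).

*Success of Greedy Algorithms.* Positive results beyond BBK cover smoothed contexts (Kannan et al. 2018, Raghavan et al. 2020, Sivakumar et al. 2020), locally anti-concentrated contexts (Kim and Oh 2024), and single-index rewards (Arya and Ong 2026). These papers give conditions under which failure is absent or negligible. In our setting, success and failure both have positive probability.

*Failure of Greedy Algorithms.* Incomplete learning is a classical concern in adaptive control (see Keskin and Zeevi 2018). Kannan et al. (2018) show that a short warm start can lead to linear regret. Banihashem et al. (2023) quantify the failure probability in bandits without contexts. Slivkins, Xu and Zuo (2025) characterize failure for finite reward classes, and for infinite classes subject to a margin. This work concerns whether $f$ is positive and how large it is. We instead study how long successful paths can resemble failed ones. We know of no earlier lower bound on the regret of policies that explore with probability close to $f$.

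*Additional Related Work.* Conservative bandits limit the reward lost to exploration (Kazerouni et al. 2017), whereas we limit the probability of exploring at all. Fan and Glynn (2021) find heavy regret tails, of a different origin, for asymptotically optimal bandit algorithms. The exponent $1/(d-1)$ in our waiting times is familiar from the approximation of a polytope by the convex hull of random points (Schneider 1987).

### 1.2. Main Contributions and Organization of the Paper

After formulating the problem in §2, we prove in §3 a lower bound for all policies and a stronger one for Greedy-First (Theorem 1). In §4, we introduce Patient Greedy-First, which monitors how far an idle arm trails the leader, and show that it attains the optimal exponent (Theorem 2). The same analysis determines the regret of the greedy algorithm on its successful paths (Corollary 1). We discuss limitations in §5. The appendices contain the remaining proofs.

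## 2. Problem Formulation

There are $K\ge2$ arms with parameters $\beta_i\in\mathbb R^d$, where $d\ge3$. We write $p=d-1$. In round $t$, a policy observes an i.i.d. context $X_t$, plays an arm $\pi_t$, and receives $X_t^\top\beta_{\pi_t}+\xi_{\pi_t,t}$. The variables $\xi_{i,t}$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and are independent of the contexts. The realized and expected regrets are
$$\mathrm{Reg}_T(\pi)=\sum_{t\le T}\Big(\max_jX_t^\top\beta_j-X_t^\top\beta_{\pi_t}\Big),\qquad R_T(\pi)=\mathbb E\,\mathrm{Reg}_T(\pi).$$

As in Theorems 2 and 4 of BBK, every policy begins with a *warm start* of $Km$ rounds, in which each arm is played $m\ge d$ times in a fixed order. Let $n_{i,t}$, $V_{i,t}$ and $\hat\beta_{i,t}$ be the number of plays, the matrix $\sum_{u\le t:\pi_u=i}X_uX_u^\top$, and the OLS estimate of arm $i$ after round $t$. The *Greedy Bandit*, denoted gb, plays the maximizer of $X_t^\top\hat\beta_{i,t-1}$ in every round $t>Km$. Estimates of different arms are almost surely distinct, so ties have probability zero.

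**Definition 1.** The *failure event* $F$ is the event that $\mathrm{Reg}_T(\mathrm{gb})/T$ does not tend to zero, and $f=\mathbb P[F]$. A policy *explores* if, in some round $t>Km$, it plays an arm other than the greedy arm for its own data. We write $q(\pi)$ for the probability that $\pi$ ever explores.

We run all policies on the same contexts and noise, so each agrees with the Greedy Bandit until it first explores.

*Additional Notation.* Let $\mathcal X$ be the support of the contexts, $|\cdot|$ the Euclidean norm, and $x_{\max}=\max_{\mathcal X}|x|$. Put $\|b\|=\max_{x\in\mathcal X}|x^\top b|$ and $\|b\|_V^2=b^\top Vb$. The conditioning of the warm start is measured by
$$\lambda=\min\{1,\ \min_i\lambda_{\min}(V_{i,Km})\}.$$
We write $\mathbb P_0$ for probability conditional on the warm-start contexts. Constants $c,C>0$ may change from line to line. They may depend on the instance and on $m$, but never on $t$, $T$, $\delta$ or $\lambda$.

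### 2.1. Assumptions

The following assumptions are in force throughout.

**Assumption 1 (Intercept and Polytope).** The context is $X=(1,Z)$. The support of $Z$ is a $p$-dimensional convex polytope, on which $Z$ has a density bounded above and away from zero.

**Assumption 2 (No Dominated Arm).** Each arm is the unique optimal arm at some point of $\mathcal X$.

**Assumption 3 (General Position).** For $0\le k\le p$, no $k+2$ arms have equal mean rewards at a point of a $k$-dimensional face of $\mathcal X$.

### 2.2. Examples and Consequences

Assumptions 1 and 2 imply the hypotheses of Theorem 4 of BBK. The contexts in their synthetic experiments without covariate diversity, namely a Gaussian truncated to a cube together with an intercept, satisfy Assumption 1. Assumption 3 holds for Lebesgue-almost every $(\beta_1,\dots,\beta_K)$, since each violation makes a $(k+1)\times(k+1)$ determinant vanish. For two arms, it says that the decision boundary avoids the vertices of $\mathcal X$.

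By Assumption 1, the norms $\|\cdot\|$ and $|\cdot|$ are equivalent. By Assumptions 2 and 3 and compactness, we can fix $h>0$ and, for each arm $i$, disjoint closed balls $U_{i,1},\dots,U_{i,d}$ in the relative interior of $\mathcal X$ with the following properties.

- Arm $i$ beats all other arms by more than $h$ on $U_i=\bigcup_lU_{i,l}$.
- Any points $x_l\in U_{i,l}$ satisfy $\lambda_{\min}(\sum_lx_lx_l^\top)\ge c$.
- At each point of a $k$-dimensional face, the mean rewards of any $k+2$ arms span an interval longer than $h$.

Put $\rho=h/4$, and call arm $i$ *accurate* when $\|\hat\beta_i-\beta_i\|\le\rho$. If arm $i$ is accurate and the context lies in $U_i$, then the greedy arm is either $i$ or an inaccurate arm.

For a nonempty set $I$ of arms, let $g_I(x)=\max_{j\in I}x^\top\beta_j$. Its *cells* are the polytopes $\{x\in\mathcal X:x^\top\beta_j=g_I(x)\}$, $j\in I$. Let $\mathcal W$ be the finite set of pairs $(I,w)$ such that $w$ is a vertex of a cell of $g_I$.

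## 3. The Cost of Remaining Greedy

### 3.1. Lower Bound

Let $\gamma=d-1$ if $d\ge4$. If $d=3$, let $\gamma$ be any fixed number in $(1,2)$, on which constants may also depend. Greedy-First has inputs $\lambda_0>0$ and $t_0$. After the warm start, it switches to the OLS Bandit at the first time $t>t_0$ at which $\min_i\lambda_{\min}(V_{i,t})<\lambda_0t/4$.

**Theorem 1.** *Let $m\ge d$. Then $0<f<1$, and every policy with $q(\pi)<f$ has linear regret. Moreover, there are $c,\delta_0,T_0>0$ such that the following hold for $0\le\delta\le\delta_0$ and $T\ge T_0$.*

*(a) Every policy with $q(\pi)\le f+\delta$ satisfies*
$$R_T(\pi)\ge c\min\{\delta^{-(\gamma-1)},\,T^{1-1/\gamma}\}.$$

*(b) If Greedy-First, with any inputs, switches with probability at most $f+\delta$, then its expected regret is at least $c\min\{\delta^{-\gamma},T\}$.*

The policy in (a) may be randomized and may know the instance and the horizon. For $d\ge4$, a policy tuned to have regret $O(\log T)$ at horizon $T$ must therefore explore with probability $f+\Omega((\log T)^{-1/(d-2)})$. Under covariate diversity, the same regret budget makes the switching probability of Greedy-First polynomially small in $T$.

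**Proof Strategy.** We show that the Greedy Bandit has regret of order $t$ at time $t$ with probability at least $f+ct^{-1/\gamma}$. Failed paths supply the first term (§3.2), and slow successes supply the second (§3.3).

### 3.2. Failure Requires a Rarely Played Arm

An arm could conceivably be played often, but on contexts too narrow to correct its estimate. General position excludes this.

**Lemma 1.** *Fix distinct estimates $b_1,\dots,b_K$. Let $I$ be the set of accurate arms, and let $\pi$ be the greedy arm for a fresh context $X$. Then, with $c$ independent of the estimates,*
$$\mathbb P\big[|X^\top(b_\pi-\beta_\pi)|\ge c\big]\ge c\,\mathbb P[\pi\notin I].$$

Least squares makes few large prediction errors, so inaccurate arms are rarely played. To state the consequences, let $A_0$ be a sufficiently large constant. Call a number $A$ *admissible* if it depends only on the warm-start contexts and $A\ge\max\{A_0,\log(1/\lambda)\}$. Constants never depend on $A$. Put
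$$\omega_t=A+\log t.$$
Arm $i$ is *established* at time $t$ if $n_{i,s}\ge\omega_s^3$ for some $s\in[Km,t]$. Otherwise it is *young*.

**Lemma 2.** *For each admissible $A$, there is an event $\mathcal G_A$ with $\mathbb P_0[\mathcal G_A]\ge1-Ce^{-A}$ on which the Greedy Bandit satisfies the following for all $i$ and $t\ge Km$.*

*(i) $\|\hat\beta_{i,t}-\beta_i\|_{V_{i,t}}^2\le C\omega_t$.*

*(ii) For $1\le s\le t-Km$ and $(I,w)\in\mathcal W$, some context in the rounds $(t-s,t]$ lies within $C(\omega_t/s)^{1/p}$ of $w$.*

*(iii) If arm $i$ is established at time $s\le t$, then $\lambda_{\min}(V_{i,t})\ge c(t-s)$. If also $t-s\ge\omega_t^4$, then arm $i$ is played in $(s,t]$.*

Both lemmas are proved in Appendix B. If all arms become established, then (i) and (iii) show that all estimates converge, and the Greedy Bandit succeeds. Hence,
$$\text{on }F\cap\mathcal G_A,\text{ some arm has }n_{i,t}<\omega_t^3\text{ for all }t\ge Km.\tag{1}$$
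In the other direction, if an arm is played only finitely often, then $F$ occurs almost surely, by the law of large numbers.

### 3.3. Success Can Be Slow

Put $\rho_0=\rho/(3x_{\max})$. Call arm $i$ *well prepared* if $\|\hat\beta_i-\beta_i\|_{V_i}^2\le\rho_0^2\lambda_{\min}(V_i)$. The next lemma, proved in Appendix B, adapts the argument behind Theorem 2 of BBK.

**Lemma 3.** *Fix $\lambda_*>0$. Run the greedy rule on a nonempty subset of the arms, starting from a state in which each is well prepared and has $\lambda_{\min}(V_i)\ge\lambda_*$. The contexts may follow any history-dependent law on $\mathcal X$ that gives each $U_{i,l}$ at least its original probability. Then, with probability at least $c$, each of these arms satisfies, after every number $s\ge0$ of rounds,*
$$\|\hat\beta_i-\beta_i\|\le\rho,\qquad\lambda_{\min}(V_i)\ge c(s+1),\qquad\|\hat\beta_i-\beta_i\|_{V_i}\le z_i+C\sqrt{\log(s+2)}.$$
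*Here $z_i$ is the initial value of $\|\hat\beta_i-\beta_i\|_{V_i}$, and $c,C$ depend only on $\lambda_*$ and the instance.*

Fix a vertex $v$ of $\mathcal X$. The mean rewards at $v$ are distinct, and we label the arms so that arm $K$ is not optimal there.

**Proposition 1.** *For all large $t$,*
$$\mathbb P\big[F^c,\text{ and the Greedy Bandit does not play arm }K\text{ in }(Km,t]\big]\ge ct^{-1/\gamma}.$$
*Also, with probability at least $c$, we have $\lambda\ge c$ and arm $K$ is never played after the warm start.*

*Proof of Proposition 1.* Let $g=g_{\{1,\dots,K-1\}}$ and $\Delta=g(v)-v^\top\beta_K>0$.

**Step 1: A bad estimate that one observation repairs.** Since $v$ is a vertex, there is $\theta\in\mathbb R^d$ with $v^\top\theta=0$ and $x^\top\theta\ge|x-v|$ on $\mathcal X$. For a large constant $B$, put
$$\phi=(1,0,\dots,0)^\top-B\theta,\qquad b^*=\beta_K+\Delta\phi,\qquad y(b)=v^\top b-g(v).$$
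Then $y(b^*)=0$. Since $g$ is Lipschitz, for large $B$ every $b$ with $|b-b^*|\le1$ satisfies
$$x^\top b-g(x)\le y(b)-\tfrac12\Delta B|x-v|\qquad(x\in\mathcal X).\tag{2}$$

For large $B$, we can choose $u$ so that $(v+u)^\top\phi=0$ and $v+2u$ is in the relative interior of $\mathcal X$. Put $x_j=v+s_ju$ for $j=1,2$, where $s_1=1/2$ and $s_2=(1+\sqrt2)/2$. Choose interior points $x_3,\dots,x_m\in\phi^\perp$ that span $\phi^\perp$ together with $v+u$. This is possible because $m\ge d$.

The matrix $V^*=\sum_jx_jx_j^\top$ is invertible. Since $s_1(1-s_1)+s_2(1-s_2)=0$,
$$V^*\phi=\sum_{j=1}^2(1-s_j)(v+s_ju)=(1-1/\sqrt2)\,v.$$
Thus $\phi$ is a multiple of $(V^*+vv^\top)^{-1}v$. An observation $(x,Y)$ changes an OLS estimate $b$ with design matrix $V$ to
$$b+(V+xx^\top)^{-1}x\,(Y-x^\top b).\tag{3}$$
So there is a reward $Y^*$ for which the observation $(v,Y^*)$ changes $b^*$ exactly to $\beta_K$.

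By continuity, there is $r\in(0,1]$ with the following property. Suppose that the warm-start contexts of arm $K$, its initial estimate, its next context and its next reward are within $r$ of $(x_j)$, $b^*$, $v$ and $Y^*$, respectively. Then its warm-start design matrix has smallest eigenvalue at least $\lambda_{\min}(V^*)/2$, and the arm is well prepared after that next play.

Fix a small $\lambda_*>0$, independent of $B$, and consider the warm starts in which:

1. arms $1,\dots,K-1$ are well prepared and have $\lambda_{\min}(V_i)\ge\lambda_*$;
2. the contexts of arm $K$ are within $r$ of $(x_j)$;
3. its estimate $b$ is within $r$ of $b^*$, and $y=y(b)\in[t^{-1/p},2t^{-1/p}]$.

Given contexts as in 2, the estimate $b$ is Gaussian with density bounded below near $b^*$. These warm starts therefore have probability at least $ct^{-1/p}$. We condition on one of them.

**Step 2: The wait.** The constants in this step do not depend on $B$. Consider the *reduced run*, in which the greedy rule uses only arms $1,\dots,K-1$. It agrees with the true run until arm $K$ is played. Let $\eta_s$ be its largest error $\|\hat\beta_i-\beta_i\|$ after $s$ greedy rounds, and let $\mathcal E$ be the event in Lemma 3 for this run.

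On $\mathcal E$, (2) shows that the first greedy play of arm $K$ can occur in greedy round $s+1$ only if the context lies in the ball around $v$ of radius
$$r_s=\frac{2(y+\min\{\eta_s,\rho\})}{\Delta B}.$$
This ball has probability $\mu_s\le CB^{-p}(1/t+\eta_s^p)$. For large $B$, it misses every $U_{i,l}$, and $\mu_s\le1/2$.

Let $\mathbb Q$ be the law of the reduced run when each of the first $t$ contexts is drawn conditionally on missing its ball. Lemma 3 gives $\mathbb Q[\mathcal E]\ge c$, and $\eta_s^2\le C\log(s+2)/(s+1)$ on $\mathcal E$. Also, $V_i(\hat\beta_i-\beta_i)$ is a bounded initial term plus a martingale with second moment at most $Cs$. Hence $\mathbb E_{\mathbb Q}[\eta_s^2\mid\mathcal E]\le C/(s+1)$. These two bounds give, respectively,
$$\mathbb E_{\mathbb Q}\Big[\sum_{s<t}\mu_s\,\Big|\,\mathcal E\Big]\le\begin{cases}C,&p\ge3,\\ CB^{-2}\log t,&p=2.\end{cases}$$
Let $\mathcal E'$ be the event that $\mathcal E$ holds and the first $t$ contexts miss their balls. By Jensen's inequality,
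$$\mathbb P[\mathcal E']=\mathbb E_{\mathbb Q}\Big[\mathbb I_{\mathcal E}\prod_{s<t}(1-\mu_s)\Big]\ge\mathbb Q[\mathcal E]\exp\Big(-2\,\mathbb E_{\mathbb Q}\Big[\sum_{s<t}\mu_s\,\Big|\,\mathcal E\Big]\Big)\ge ct^{1/p-1/\gamma},$$
provided that $B$ is large enough. We fix such a $B$.

**Step 3: The recovery.** On $\mathcal E'$ we have $y>0$ and $\eta_s\to0$, so arm $K$ is almost surely played eventually. For large $t$, its first greedy play has three properties on $\mathcal E'$: it occurs after round $t$, its context is within $r$ of $v$, and all other arms are well prepared at that time. These properties are determined before the reward is drawn.

Given these properties, the reward is within $r$ of $Y^*$ with probability at least $c$, and then all arms are well prepared. Lemma 3, applied to all $K$ arms, shows that all estimates then converge with probability at least $c$. Multiplying the probabilities from the three steps proves the first claim.

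For the second claim, replace condition 3 by the condition that $x^\top b<g(x)-\rho$ on $\mathcal X$. These warm starts have positive probability, and on $\mathcal E$ arm $K$ is never played again. ∎

### 3.4. Proof of Theorem 1

With probability at least $1-Ce^{-ct}$, each $U_i$ contains at least $ct$ of the first $t$ contexts. On this event, for large $t$, any path on which some arm has at most $8t^{3/4}$ plays has regret at least $ct$.

Take $A=t^{1/4}$. By Lemma 7(b), this is admissible except with probability $Ce^{-A/2}$. Combining (1) with Proposition 1, we get for all large $t$
$$\mathbb P[\mathrm{Reg}_t(\mathrm{gb})\ge ct]\ge f+ct^{-1/\gamma}-Ce^{-t^{1/4}/2}\ge f+c_1t^{-1/\gamma},$$
where $c_1>0$ is a constant. A policy has the same regret as the Greedy Bandit unless it explores. Therefore
$$R_t(\pi)\ge ct\,\big(f-q(\pi)+c_1t^{-1/\gamma}\big).$$
This gives linear regret when $q(\pi)<f$. Since $R_t$ is nondecreasing, the choice $t=\min\{T,\lfloor(c_1/2\delta)^\gamma\rfloor\}$ proves (a). Proposition 1 also gives $0<f<1$.

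For (b), put $\bar t=\max\{1,t_0,1/\lambda_0\}$. Almost every path lies in $\mathcal G_A$ for some admissible integer $A$. By (1), Greedy-First therefore switches almost surely on $F$. It also switches on the first event of Proposition 1 with $t=\lceil C\bar t\rceil$, since there $\lambda_{\min}(V_{K,t})\le mx_{\max}^2<\lambda_0t/4$. Thus $\delta\ge c\bar t^{-1/\gamma}$, that is, $\bar t\ge c\delta^{-\gamma}$.

On the second event of Proposition 1, all eigenvalues are at least $c$ after the warm start. Greedy-First then neither switches nor plays arm $K$ again before round $c\bar t$. Its expected regret is therefore at least $c\min\{\bar t,T\}$. ∎

## 4. Patient Greedy-First Algorithm

The proof of Theorem 1(b) shows where Greedy-First loses a factor of $1/\delta$. Its test waits as long for an arm that trails by a wide margin as for one that is about to recover. We let the waiting time depend on the margin.

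### 4.1. Algorithm

Define the *shortfall* of arm $i$ in round $t$, and a logarithmic factor, by
$$D_{i,t}=\max_jX_t^\top\hat\beta_{j,t-1}-X_t^\top\hat\beta_{i,t-1},\qquad\ell_t=\log t+d\log\frac1{\lambda\delta}.$$

> **Algorithm 1: Patient Greedy-First**
>
> **Input:** $\delta\in(0,1)$ and a fallback policy.
>
> 1. Run the warm start and compute $\lambda$.
> 2. In each round $t>Km$, play the greedy arm. Then raise an *alarm* if, for some arm $i$ and some integer $L\in[\ell_t^4,\,t-Km]$,
> $$\min_{t-L<u\le t}D_{i,u}>\max\Big\{0,\ \frac{\ell_t^5}{\lambda L^{1/p}}-\delta\Big\}.\tag{4}$$
> 3. After the first alarm, run the fallback policy from scratch.

The fallback may be any policy with expected regret $O(\log T)$ on the instance. The OLS Bandit with suitable inputs is one such policy (Bastani and Bayati 2020), and it is the fallback that BBK use. The test (4) requires no knowledge of $\mathcal X$, $\sigma$, $h$ or the horizon.

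### 4.2. Regret Analysis of Patient Greedy-First

**Theorem 2.** *Let $m\ge7d^2$. There are $C,\delta_0>0$, and for each $\kappa\in(0,1)$ a constant $C_\kappa$, such that the following holds for $0<\delta\le\delta_0$. Algorithm 1 raises an alarm with probability at most $f+C_\kappa\delta^{1-\kappa}$, and for all $T\ge2$ its expected regret is at most*
$$C\log T+C_\kappa\,\delta^{-\kappa}\min\{\delta^{-(d-2)},\,T^{1-1/(d-1)}\}.$$

With a slightly smaller input, Algorithm 1 thus has $q(\pi)\le f+\delta$ and regret at most $C\log T+\delta^{-(d-2)-o(1)}$ for all $T\ge2$, as $\delta\to0$. Theorem 1(a), applied at $T=\lceil\delta^{-(d-1)}\rceil$, shows that no policy has such a guarantee with an exponent smaller than $d-2$.

**Proof Strategy.** During a long wait, the established arms are estimated precisely. An idle arm's fate then depends on one of finitely many numbers, its margins. Both false alarms and long undetected waits force a margin to be close to zero, and we show that this is unlikely.

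All definitions below refer to the path of the Greedy Bandit, which Algorithm 1 follows until the first alarm. The *margins* of arm $i$ at time $t$ are the numbers
$$w^\top\hat\beta_{i,t}-g_I(w),\qquad(I,w)\in\mathcal W.$$
A *young play* is a play in a round $t>Km$ of an arm that is young at time $t-1$. An interval of rounds after the warm start is *quiet* if it contains no young play. There are at most $K\omega_t^3$ young plays up to time $t$. Since $A_0$ is large,
$$\text{any }L\ge\omega_t^4\text{ consecutive rounds in }(Km,t]\text{ contain a quiet interval of length }2\lceil L/\omega_t^4\rceil.\tag{5}$$

**Lemma 4.** *On $\mathcal G_A$, let $(t-2s,t]$ be quiet, with $s\ge1$. Let $I$ be the set of arms established at time $t$, let $i\notin I$, and let $\eta\ge\omega_t^2\lambda^{-1}s^{-1/p}$. Then*
$$M=\max_{x\in\mathcal X}\big(x^\top\hat\beta_{i,t}-g_I(x)\big)$$
*is a margin of arm $i$, and:*

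*(a) $\|\hat\beta_{j,u}-\beta_j\|\le\eta/2$ for all $j\in I$ and $u\ge t-s$;*

*(b) $-M-\eta\le\min_{t-s<u\le t}D_{i,u}\le-M+\eta$, and in particular $M\le\eta$;*

*(c) if $M<-\eta$, then arm $i$ is never played again.*

*Proof of Lemma 4.* The set of established arms and the estimates of young arms do not change during a quiet interval. In particular, $I$ is nonempty. The function defining $M$ is affine on each cell of $g_I$, so its maximum is attained at a vertex of a cell.

By Lemma 2(i) and (iii), the squared error in (a) is at most $C\omega_u/(u-t+2s)\le C\omega_t/s$. This proves (a), because $p\ge2$ and $A_0$ is large. It follows that the shortfall of arm $i$ is at least $-M-\eta$ from round $t-s+1$ up to and including its next play. This gives (c) and the first inequality in (b).

By Lemma 2(i), the function defining $M$ has Lipschitz constant at most $C\sqrt{\omega_t/\lambda}$. By Lemma 2(ii), its value at some context in $(t-s,t]$ is therefore at least $M-\eta/2$. The arm played in that round belongs to $I$, so (a) gives the second inequality in (b). ∎

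The next result, proved in Appendix C, is the main technical step. Let $\mathcal N(A,\varepsilon)$ be the event that, at some time in $[Km,e^A]$, a young arm has a margin of absolute value at most $\varepsilon$.

**Proposition 2.** *For each $\kappa\in(0,1)$ there is $C_\kappa$ such that, for all admissible $A$ and all $\varepsilon>0$,*
$$\mathbb P_0[\mathcal G_A\cap\mathcal N(A,\varepsilon)]\le A^{C_\kappa}\lambda^{-2d^2}\varepsilon^{1-\kappa}.$$

*Proof of Theorem 2.* Put $A^*=d\log(1/(\lambda\delta))$, which is admissible for small $\delta_0$. Since $m\ge7d^2$, Lemma 7(b) gives $\mathbb E\lambda^{-3d^2}<\infty$. We may absorb any fixed power of $A^*$ into a factor $C_\kappa(\lambda\delta)^{-\kappa}$, and rename $\kappa$ at the end.

Up to time $t$, the right side of (4) vanishes for $L=\lceil(\ell_t^5/(\lambda\delta))^p\rceil$. If there is no alarm up to time $t$, each arm is thus played in every window of this length, and
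$$\min_in_{i,u}\ge\big\lfloor(u-Km)/\lceil(\ell_t^5/(\lambda\delta))^p\rceil\big\rfloor\qquad(Km\le u\le t).\tag{6}$$

**False alarms.** Take $A=A^*$, so that $\omega_t=\ell_t$. Work on $\mathcal G_A\cap F^c$, and suppose that the first alarm occurs at time $t$, with arm $i$ and window length $L$. Arm $i$ is not played in this window, so it is young by Lemma 2(iii).

We claim that $t\le e^A$. Otherwise, there is no alarm up to time $\lfloor e^A\rfloor$. Since $(\lambda\delta)^{-p}=e^{Ap/d}$, (6) would then show that all arms are established by that time.

By (5), Lemma 4 applies to a quiet interval inside the window, with $\eta=\ell_t^4\lambda^{-1}L^{-1/p}$. Since the Greedy Bandit succeeds, parts (b) and (c) give $|M|\le\eta$. Comparing (4) with part (b),
$$\ell_t\eta-\delta<-M+\eta\le2\eta.$$
Hence $\eta\le\delta$, and $\mathcal N(A,\delta)$ occurs. By Proposition 2,
$$\mathbb P[\text{alarm}]\le f+\mathbb E\big[Ce^{-A^*}+(A^*)^{C_\kappa}\lambda^{-2d^2}\delta^{1-\kappa}\big]\le f+C_\kappa\delta^{1-2\kappa}.$$

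**Regret.** The fallback contributes at most $C\log T$, and the first $4Km$ rounds contribute a constant. Fix $t\ge4Km$. We bound the regret in round $t+1$ when there has been no alarm up to time $t$.

Let $\mathcal L_t$ be the event that $\lambda_{\min}(V_{i,t})\ge ct/2$ for all $i$, with $c$ as in Lemma 2(iii). If all estimation errors are at most $z$, a mistake occurs only when two mean rewards are within $2z$, and it costs at most $2z$. By Lemma 7(a), the conditional expected regret is then at most $Cz^2$. Since $\mathbb E|V_{i,t}(\hat\beta_{i,t}-\beta_i)|^2\le Ct$, the event $\mathcal L_t$ contributes at most $C/t$.

Now take $A=\ell_t$. Then $t\le e^A$, $\omega_t\le2\ell_t$, and $\mathbb P_0[\mathcal G_A^c]\le C/t$. We claim that
$$\mathbb P_0[\mathcal G_A\setminus\mathcal L_t,\text{ no alarm up to }t]\le\ell_t^{C_\kappa}\lambda^{-2d^2-1}t^{-(1-\kappa)/p}.\tag{7}$$
This is trivial if $t\le\ell_t^9$, so assume otherwise. On the event in (7), some arm $i$ is young at time $\lfloor t/2\rfloor$, by Lemma 2(iii). The interval $(Km,t/2]$ has at least $t/8$ rounds. By (5), it contains a quiet interval of length $2s$, where $s\ge t/(128\ell_t^4)\ge\ell_t^4$.

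Apply Lemma 4 with $\eta=\ell_t^5\lambda^{-1}s^{-1/p}$. No alarm was raised at the end of this interval for $L=s$, so part (b) gives $-M-\eta\le\eta$. Therefore
$$|M|\le2\eta\le\ell_t^8\lambda^{-1}t^{-1/p},$$
and Proposition 2 proves (7).

By (6) with $u=\lfloor t/2\rfloor$, the event in (7) is null unless $t\le C\ell_t^{5p+3}(\lambda\delta)^{-p}$. For small $\delta_0$, this forces $t\le e^{A^*}$, and hence $\ell_t\le2A^*$ and $t\le(A^*)^C(\lambda\delta)^{-p}$. The sum of (7) over such $t\le T$ is at most
$$(A^*)^{C_\kappa}\lambda^{-2d^2-d}\,\delta^{-\kappa}\min\{\delta^{-p},T\}^{1-1/p}.$$
Taking expectations, and adding the terms $C/t$, completes the proof. ∎

### 4.3. Performance of Greedy Bandit When It Succeeds

Theorem 2 gives events of probability arbitrarily close to $1-f$ on which the Greedy Bandit has logarithmic expected regret, namely the events that no alarm occurs. This guarantee does not extend to the whole success event.

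**Corollary 1.** *If $m\ge7d^2$, then $\mathbb E[\mathrm{Reg}_T(\mathrm{gb})\mid F^c]=T^{1-1/(d-1)+o(1)}$. The lower bound holds for all $m\ge d$.*

*Proof of Corollary 1.* The lower bound follows from Proposition 1 with $t=T$ and the first paragraph of §3.4. For the upper bound, repeat the proof of (7) with $\ell_t$ replaced by $A_0+\log(t/\lambda)$, and with "no alarm" replaced by $F^c$. The absence of an alarm was used only to bound $M$ from below, and Lemma 4(c) now gives $M\ge-\eta$. Sum the resulting bound and the terms $C/t$ over $t\le T$, and take expectations. ∎

## 5. Conclusions and Discussions

With an intercept, a policy with logarithmic regret can explore almost as rarely as the greedy algorithm fails. The additive cost of an excess probability $\delta$ is $\delta^{-(d-2)+o(1)}$. The eigenvalue test of Greedy-First loses a further factor of about $1/\delta$ or more, and monitoring shortfalls removes this loss.

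Our results are asymptotic for a fixed instance and a fixed warm start. The constant in the lower bound can be very small, particularly for large $m$, so the results do not conflict with the good empirical performance reported by BBK. We have not optimized the logarithmic factors in Algorithm 1. Our upper bounds also leave a subpolynomial gap and require $m\ge7d^2$, which serves only to control ill-conditioned warm starts. Finally, our exponent comes from the volume of a corner of a polytope. We leave open the corresponding exponents for curved supports and for discrete covariates.

## Appendix A. Useful Concentration and Anti-Concentration Results

**Lemma 5** (from Theorem 1 of Abbasi-Yadkori et al. 2011). *Let $x_k\in\mathbb R^d$ be predictable with $|x_k|\le x_{\max}$, and let $\xi_k$ be adapted and conditionally $\sigma$-subgaussian. For $a,z>0$, with probability at least $1-e^{-z}$, for all $s$,*
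$$\Big\|\sum_{k\le s}x_k\xi_k\Big\|^2_{(aI_d+\sum_{k\le s}x_kx_k^\top)^{-1}}\le\sigma^2\big(2z+d\log(1+sx_{\max}^2/a)\big).$$

**Lemma 6.** *Let $Y_k$ be adapted indicators with conditional means $\mu_k$. With probability at least $1-2e^{-z}$, for all $s$,*
$$\tfrac12\sum_{k\le s}\mu_k-z\le\sum_{k\le s}Y_k\le2\sum_{k\le s}\mu_k+z.$$

*Proof of Lemma 6.* Apply Ville's inequality to the nonnegative supermartingales $\exp\sum(Y_k-2\mu_k)$ and $\exp\sum(\mu_k/2-Y_k)$. ∎

Part (a) of the next lemma is a degree-one case of the inequalities of Carbery and Wright (2001). We include the short proof.

**Lemma 7.** *Let $z>0$ and $\alpha\in(0,1)$.*

*(a) For every closed convex $\mathcal C\subset\mathcal X$ and $b\ne0$,*
$$\mathbb P\big[X\in\mathcal C,\ |X^\top b|\le z\max_{x\in\mathcal C}|x^\top b|\big]\le Cz\,\mathbb P[X\in\mathcal C].$$
*In particular, $\mathbb P[|X^\top b|\le z|b|]\le Cz$ and $\mathbb E|X^\top b|^{-\alpha}\le C_\alpha|b|^{-\alpha}$.*

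*(b) $\mathbb P[\lambda\le z]\le Cz^{(m-d+1)/2}$.*

*(c) If $\xi\sim N(0,\sigma^2)$, then $\mathbb E|y+a\xi|^{-\alpha}\le C_\alpha\max\{|y|,|a|\}^{-\alpha}$.*

*Proof of Lemma 7.* In (a) and (b), we may assume $z<1$.

(a) Use polar coordinates around a maximizer of $|x^\top b|$ on $\mathcal C$. On each ray, the points in question form an interval whose endpoints have ratio at least $(1-z)/(1+z)$. They therefore make up at most a fraction $1-((1-z)/(1+z))^p\le2pz$ of the volume. Now use the bounds on the density.

(b) Take a $\sqrt z$-net of the unit sphere with at most $Cz^{-(d-1)/2}$ points. If $\lambda_{\min}(V_{i,Km})\le z$, some point $b$ of the net has $|x^\top b|\le C\sqrt z$ at all $m$ contexts of arm $i$. For each $b$, this has probability at most $Cz^{m/2}$ by (a).

(c) For $a\ne0$, the density of $y+a\xi$ is at most $C/|a|$ everywhere, and at most $C/|y|$ on $[-|y|/2,|y|/2]$. Hence $\mathbb P[|y+a\xi|\le z]\le Cz/\max\{|y|,|a|\}$ for all $z$, which gives the claim. The case $a=0$ is immediate. ∎

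## Appendix B. Missing Proofs of §3

*Proof of Lemma 1.* Assume $\mathbb P[\pi\notin I]>0$, and let $j\notin I$ maximize $\mathbb P[\pi=j]$. Put $\hat g(x)=\max_{i\in I}x^\top b_i$ and
$$\mathcal C=\{x\in\mathcal X:x^\top b_j\ge\hat g(x)\},$$
with $\mathcal C=\mathcal X$ if $I$ is empty. This set is convex. Up to null sets, $\{\pi=j\}\subset\{X\in\mathcal C\}\subset\{\pi\notin I\}$, so $\mathbb P[\pi=j]\ge\mathbb P[X\in\mathcal C]/K$. We claim that
$$\max_{x\in\mathcal C}|x^\top(b_j-\beta_j)|\ge c.\tag{8}$$
Given (8), apply Lemma 7(a) with $z$ so small that $Cz\le1/(2K)$. Arm $j$ is then played with a prediction error of at least $cz$ with probability at least $\mathbb P[X\in\mathcal C]/(2K)\ge\mathbb P[\pi\notin I]/(2K^2)$, as required.

If $I$ is empty, (8) holds because arm $j$ is inaccurate. Otherwise, $x^\top b_j-\hat g(x)$ is maximized at a vertex $w$ of a cell of $\hat g$, and $w\in\mathcal C$. Suppose $w$ is in the relative interior of a $k$-dimensional face of $\mathcal X$. At least $k+1$ arms of $I$ attain $\hat g(w)$, since otherwise the cell would contain a segment with $w$ in its interior. Their true means at $w$ are within $h/4$ of $\hat g(w)$. By the choice of $h$,
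$$|w^\top\beta_j-\hat g(w)|>h/2.$$

If $w^\top\beta_j<\hat g(w)-h/2$, then (8) holds at $w$. In the other case, $x^\top\beta_j-\hat g(x)\ge h/4$ on $\mathcal X'=w+r(\mathcal X-w)$ for a constant $r\in(0,1)$, because $\hat g$ has a bounded Lipschitz constant. There are two possibilities.

- If $\mathcal X'\not\subset\mathcal C$, then $\mathcal X'$ contains a point with $x^\top b_j=\hat g(x)$. This point is in $\mathcal C$, and the error there is at least $h/4$.
- If $\mathcal X'\subset\mathcal C$, then extrapolating the affine error from $\mathcal X'$ to $\mathcal X$ gives $\rho<\|b_j-\beta_j\|\le(2/r)\max_{\mathcal X'}|x^\top(b_j-\beta_j)|$.

Both give (8). ∎

*Proof of Lemma 2.* Part (i) follows from Lemma 5 with $a=\lambda$ and $z=A$, since $V_{i,t}\succeq(\lambda I_d+V_{i,t})/2$ and $\log(1/\lambda)\le A$.

For (ii), a ball of radius $r\le\operatorname{diam}\mathcal X$ around a point of $\mathcal X$ has probability at least $cr^p$. For large $C$, the claim thus fails for a given $(s,t,w)$ with probability at most $e^{-3\omega_t}\le e^{-A}t^{-3}$. A union bound proves (ii). In the same way, we may require that any $C\omega_t$ consecutive rounds in $(Km,t]$ contain a context in each $U_i$.

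For (iii), call a greedy round a *surprise* if its prediction error is at least the constant in Lemma 1. We include in $\mathcal G_A$ the conclusion of Lemma 6, with $z=A$, for the indicators of the following events:

- the round is a surprise;
- an inaccurate arm is played;
- arm $i$ is accurate and the context lies in $U_{i,l}$ (one sequence for each $i,l$).

By (i), a surprise in a round $u\le t$ in which arm $i$ is played has $\|X_u\|^2_{V_{i,u-1}^{-1}}\ge c/\omega_t$. It therefore increases $\log\det V_i$ by at least $c/\omega_t$. The total increase up to time $t$ is at most $d\log(tx_{\max}^2/\lambda)\le C\omega_t$. This standard determinant argument bounds the number of surprises by $C\omega_t^2$. By Lemmas 1 and 6, inaccurate arms are also played at most $C\omega_t^2$ times.

Let $a_{i,t}$ count the rounds in $(Km,t]$ that begin with arm $i$ accurate. Each $U_{i,l}$ receives at least $ca_{i,t}-A$ contexts in these rounds. All but $C\omega_t^2$ of them are assigned to arm $i$. Hence
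$$\lambda_{\min}(V_{i,t})\ge ca_{i,t}-C\omega_t^2,\qquad a_{i,t}\ge n_{i,t}-m-C\omega_t^2.\tag{9}$$

Suppose $n_{i,s}\ge\omega_s^3$. We show by induction that arm $i$ is accurate at all times $t\ge s$. If it is accurate at times $s,\dots,t-1$, then $a_{i,t}\ge\omega_s^3/2+t-s$. Since $\omega_t\le\omega_s+\log(1+t-s)$ and $A_0$ is large, (9) gives
$$\lambda_{\min}(V_{i,t})\ge c(\omega_s^3+t-s).$$
By (i), the squared error at time $t$ is at most $C\omega_t/(\omega_s^3+t-s)\le\rho^2$. This completes the induction and proves the eigenvalue bound.

Finally, an interval of at least $\omega_t^4$ rounds in $(s,t]$ contains at least $c\omega_t^3$ contexts in $U_i$. This exceeds the number of plays of inaccurate arms, so arm $i$ is played in the interval. ∎

*Proof of Lemma 3.* Let $s_0$ be a constant to be chosen. Condition on the noise variables of the first $s_0$ rounds, and suppose that they have Euclidean norm at most $\rho_0\sqrt{\lambda_*}$. This has a positive probability that depends only on $s_0$, $\lambda_*$ and the instance.

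After $s$ rounds, $V_i(\hat\beta_i-\beta_i)$ is the sum of its initial value, the terms $x\xi$ from the first $s_0$ rounds, and the later terms. In the norm $\|\cdot\|_{V_i^{-1}}$, the first two parts are at most $z_i$ and $\rho_0\sqrt{\lambda_*}$. Apply Lemma 5 with $a=\lambda_*$ to the third part, and Lemma 6 to the visits to each ball. With conditional probability at least $1/2$, for all $s$, every $U_{i,l}$ receives at least $cs-C$ of the first $s$ contexts, and
$$\|\hat\beta_i-\beta_i\|_{V_i}\le z_i+\rho_0\sqrt{\lambda_*}+C\sqrt{\log(s+2)}\;\mathbb I\{s>s_0\}.$$
These constants do not depend on $s_0$.

If all participating arms were accurate at the start of each of the first $s$ rounds, then every context in $U_i$ was assigned to arm $i$, so $\lambda_{\min}(V_i)\ge cs-C$. This eigenvalue is also at least its initial value. For large $s_0$, it follows that
$$\|\hat\beta_i-\beta_i\|\le x_{\max}\|\hat\beta_i-\beta_i\|_{V_i}\big/\sqrt{\lambda_{\min}(V_i)}\le3\rho_0x_{\max}=\rho.$$
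Induction on $s$ proves all three claims. ∎

## Appendix C. Proof of Proposition 2

We may assume $\varepsilon<1$. Put
$$\alpha=1-\kappa/2,\quad J=\lceil4p/\kappa\rceil,\quad W=|\mathcal W|,\quad N=9A^3,\quad S=\big\lceil(\lambda^{-(d+2)}\varepsilon^{-2/J})^p\big\rceil.$$
The symbol $\lesssim$ hides a factor $A^{C_\kappa}$. All expectations are conditional on the warm-start contexts. By a union bound, it suffices to treat one arm $i$.

The proof rests on one observation. A play can move a given margin very little, but a run of plays is unlikely to leave it nearly fixed. We first show that anti-concentration, once present, survives a bounded number of plays. We then show that a play after a short wait renews it for all margins, and that many consecutive long waits are unlikely.

**Notation.** Let $x_n$ be the context of the $n$th play of arm $i$. Let $V_n$, $b_n$ and $\mathcal F_n$ be its design matrix, its estimate and the full history just after that play, with $\mathcal F_m$ the history at time $Km$. For a pair $(I,w)\in\mathcal W$, write
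$$y_n=w^\top b_n-g_I(w),\qquad a_n=w^\top V_n^{-1}x_n.$$

Call play $n>m$ *regular* if it is a young play in a round $t\le e^A$, and the inequalities of Lemma 2(i) hold up to time $t-1$. This is determined before the reward is drawn. Call play $m$ regular as well. The regular plays form an initial segment of $\{m,m+1,\dots\}$, and they have $n\le N$. On $\mathcal G_A$, a margin of arm $i$ that witnesses $\mathcal N(A,\varepsilon)$ equals $y_n$ for some pair and some regular $n$.

**Step 1: Anti-concentration persists.** By (3), a regular play $n>m$ satisfies
$$y_n=y_{n-1}+a_n(\nu_n+\xi),\qquad\nu_n=x_n^\top(\beta_i-b_{n-1}),$$
where $\xi$ is fresh Gaussian noise. We have $|y_{n-1}|\le(1+|\nu_n|)\max\{|y_{n-1}+a_n\nu_n|,|a_n|\}$. Integrating over $\xi$ with Lemma 7(c) gives
$$\mathbb E_\xi|y_n|^{-\alpha}\le C_\alpha\min\big\{|a_n|^{-\alpha},\ (1+|\nu_n|)\,|y_{n-1}|^{-\alpha}\big\}.\tag{10}$$
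Regularity also gives
$$1+|\nu_n|\le C\sqrt A\,\big(1+\|x_n\|^2_{V_{n-1}^{-1}}\big)^{1/2}=C\sqrt A\,(\det V_n/\det V_{n-1})^{1/2}.$$
Thus $Q_n=|y_n|^{-\alpha}(\det V_n)^{-1/2}\,\mathbb I\{n\text{ regular}\}$ satisfies $\mathbb E[Q_n\mid\mathcal F_{n-1}]\le C_\alpha\sqrt A\,Q_{n-1}$. All the determinants lie between $\lambda^d$ and $(Nx_{\max}^2)^d$. By Markov's inequality, for regular $k$, for $k\le n\le k+J(W+1)$, and for $z>0$,
$$\mathbb P[n\text{ regular},\ |y_n|\le z\mid\mathcal F_k]\lesssim\lambda^{-d/2}z^\alpha|y_k|^{-\alpha}.\tag{11}$$

**Step 2: A play after a short wait renews all margins.** Call a round $t>Km$ *early* if it comes at most $2S$ rounds after the end of the warm start or after a previous young play of any arm. Otherwise call it *late*. This is determined before $X_t$ is drawn. There are at most $2S(KN+1)$ early rounds up to time $e^A$.

If the $n$th play of arm $i$ occurs in round $t$, then
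$$|a_n|=\frac{|X_t^\top V_{i,t-1}^{-1}w|}{1+\|X_t\|^2_{V_{i,t-1}^{-1}}}\ge c\lambda\,|X_t^\top V_{i,t-1}^{-1}w|.$$
While arm $i$ is young and $t\le e^A$, we have $|V_{i,t-1}^{-1}w|\ge c/N$. We sum the negative moment bound of Lemma 7(a) over all such early rounds, whether or not arm $i$ is played in them. Together with (10), this gives
$$\mathbb E|y_m|^{-\alpha}+\sum_{k>m}\mathbb E\big[|y_k|^{-\alpha}\,\mathbb I\{k\text{ regular and early}\}\big]\lesssim S/\lambda.\tag{12}$$
For the first term, we used that $y_m$ is Gaussian with variance $\sigma^2w^\top V_m^{-1}w\ge c$.

**Step 3: A play after a long wait renews a small margin.** Put $\eta=4A^2\lambda^{-1}S^{-1/p}$. We claim that, on $\mathcal G_A$, each regular late play $n$ has a pair $(I,w)$ for which
$$a_n\ge c/N\quad\text{and}\quad|y_{n-1}|\le\zeta:=CN\eta/\lambda.\tag{13}$$

The $2S$ rounds before this play are quiet. Let $I$ be the set of established arms, and write $x_n=\sum_w\theta_ww$ as a convex combination of the vertices of a cell of $g_I$ that contains it. We now display the dependence on $w$.

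Lemma 4(b) gives $y_{n-1}(w)\le\eta$ for all these vertices. Since arm $i$ is the greedy choice at $x_n$, Lemma 4(a) gives
$$\sum_w\theta_wy_{n-1}(w)=x_n^\top b_{n-1}-g_I(x_n)\ge-\eta.$$
Hence $\theta_w|y_{n-1}(w)|\le2\eta$ for each $w$.

On the other hand, $\sum_w\theta_wa_n(w)=x_n^\top V_n^{-1}x_n\ge c/N$. Some vertex therefore has $\theta_wa_n(w)\ge c/N$. Since $|a_n(w)|\le x_{\max}^2/\lambda$, this vertex has $\theta_w\ge c\lambda/N$. It satisfies (13).

**Step 4: Long runs of late plays are unlikely.** For $k\ge m$, let $\mathcal B_k$ be the event that there are a pair in $\mathcal W$ and regular plays $k<n_1\le n_2\le k+W$ with
$$a_{n_1}\ge c/N\quad\text{and}\quad|y_{n_2}|\le\zeta.$$
This event is $\mathcal F_{k+W}$-measurable. Apply (11) from $n_1$ to $n_2$, and then (10) at $n_1$. Since $\zeta\lesssim\lambda^d\varepsilon^{2/J}$ and $\alpha\ge1/2$,
$$\mathbb P[\mathcal B_k\mid\mathcal F_k]\lesssim\lambda^{-d/2}\zeta^\alpha\lesssim\varepsilon^{1/J}.$$

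Suppose that $\mathcal G_A$ holds and that plays $k+1,\dots,k+W+1$ are regular and late. Two of them, say $n_1<n'$, satisfy (13) with the same pair. Then $\mathcal B_k$ holds with $n_2=n'-1$.

A run of $J(W+1)$ regular late plays thus forces $J$ such events on disjoint consecutive blocks. By successive conditioning and a union bound over the start of the run, the probability that $\mathcal G_A$ holds and such a run exists is $\lesssim\varepsilon$.

**Step 5: Conclusion.** If there is no such run, then each regular $n$ has a regular $k\in[n-J(W+1),n]$ that is either early or equal to $m$. Summing (11) with $z=\varepsilon$ over these $(k,n)$, over all pairs and over all arms, and using (12), we obtain
$$\mathbb P_0[\mathcal G_A\cap\mathcal N(A,\varepsilon)]\lesssim\varepsilon+\lambda^{-d/2-1}\varepsilon^\alpha S\lesssim\lambda^{-(d/2+1+p(d+2))}\,\varepsilon^{\alpha-2p/J}.$$
Since $d/2+1+p(d+2)\le2d^2$ and $\alpha-2p/J\ge1-\kappa$, the proposition follows. ∎
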